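# On the limit of the semidefinite bounds for the handicap of a sufficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** The handicap of a sufficient matrix enters the complexity bounds of interior point methods for the linear complementarity problem. De Klerk and E.-Nagy bounded it from above by a hierarchy of semidefinite programs, and proved convergence for $\mathcal P$-matrices and positive semidefinite matrices. In this paper we determine the limit of their hierarchy for every matrix $M$. It is the maximum of the handicap and of the first order bounds of those matrices $C$ for which $C\oplus(0)$ is a principal submatrix of a principal pivotal transform of $M$. The hierarchy therefore converges to the handicap for all sufficient matrices of size at most three, but may be infeasible at every order in size four. The gap disappears if a sum of squares denominator is allowed. We also prove finite convergence for all $\mathcal P$-matrices of size at most three and for almost all $\mathcal P$-matrices of any size. For $4\times4$ $\mathcal P$-matrices, convergence need not be finite, and a constant factor approximation may require an order exponential in the bit size.

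**Keywords** Handicap · Sufficient matrix · Principal pivotal transform · Sums of squares · Lasserre hierarchy

**Mathematics Subject Classification (2020)** 90C33 · 90C22 · 90C23

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. Since the work of Kojima et al. [6], interior point methods for this problem have been analysed in terms of the following parameter.

**Definition 1** Let $w_i(x):=x_i(Mx)_i$. The *handicap* $\hat\kappa(M)\in[0,\infty]$ is the infimum of all $\kappa\ge0$ such that
$$\sum_i w_i(x)+4\kappa\sum_i\max\{0,w_i(x)\}\ge0\qquad\forall x\in\mathbb R^n .$$

The handicap is finite exactly for the *sufficient* matrices [15]. These include the positive semidefinite (PSD, not necessarily symmetric) matrices and the $\mathcal P$-matrices, whose principal minors are positive. E.-Nagy and Végh [4] proved that a finite handicap is at most exponential in the bit size $L(M)$. Ma, Végh and Vladu [8] proved that recognizing sufficient matrices is co-NP-complete, and that approximating $1+4\hat\kappa$ is at least as hard as approximating Max-Cut.

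To obtain certified upper bounds, de Klerk and E.-Nagy [3] search for an identity
$$\sum_i w_i+4\kappa\sum_i\alpha_i=s+\sum_i a_i\alpha_i+\sum_i b_i(\alpha_i-w_i)+c\,(\|M\|_2^2-\|\alpha\|^2)+r\,(1-\|x\|^2)\tag{1}$$
in $\mathbb R[x,\alpha]$. Here $s,a_i,b_i,c$ are sums of squares (SOS), $\deg s\le2t$, and $a_i,b_i,c,r$ have degree at most $2t-2$. We call (1) a *certificate of order $t$*. The infimum $\kappa^{(t)}(M)$ of the values $\kappa\geq 0$ that admit one is the optimal value of a semidefinite program (SDP). One has $\kappa^{(1)}\ge\kappa^{(2)}\ge\dots\ge\hat\kappa$.

It is shown in [3] that $\kappa^{(t)}\to\hat\kappa$ for $\mathcal P$-matrices, and that $\kappa^{(1)}=\hat\kappa$ for PSD matrices and for sufficient $2\times2$ matrices. Further finite convergence results are left open there. To our knowledge, nothing more is known about the convergence.

In this paper we ask what the bounds converge to for an arbitrary matrix. The usual convergence proof does not apply: if $M$ is sufficient but not a $\mathcal P$-matrix, then the left hand side of (1) has zeros on the feasible set for every $\kappa$, and possibly a continuum of them. The answer (Theorem 1) is
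$$\lim_{t\to\infty}\kappa^{(t)}(M)=\max\Big\{\hat\kappa(M),\ \max_C\kappa^{(1)}(C)\Big\},\tag{2}$$
where $C\oplus(0)$ runs through the principal submatrices of this form in the principal pivotal transforms of $M$. The limit is also the best bound obtainable from a row scaling of $M$ that depends continuously on the unit vector $x$. We obtain the following further results.

- The limit is the handicap for every sufficient matrix with $n\le3$. For sufficient matrices it can be infinite when $n=4$, and finite but larger than the handicap when $n=5$. Deciding whether it is the handicap is NP-hard.
- If (1) is given an SOS denominator, the bounds converge to the handicap for every sufficient matrix.
- Convergence is finite for all $\mathcal P$-matrices with $n\le3$ and for almost all $\mathcal P$-matrices of any size, but not for all $4\times4$ $\mathcal P$-matrices.
- There are integer $4\times4$ $\mathcal P$-matrices of handicap $5/16$ for which any fixed upper bound is reached only at order $2^{\Omega(L(M))}$.

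The closest earlier result concerns copositivity. Laurent and Vargas [7, Theorem 3.2] showed that if a zero row and column are added to a matrix outside Parrilo's first cone, then the result lies outside all of Parrilo's cones. The inequality "$\ge$" in (2) is an obstruction of this kind. Our main point is the reverse inequality: up to pivoting, there is no other obstruction. Its proof patches local certificates together, in the spirit of Scheiderer's local-global principle [13]. For finite convergence we verify the conditions of Marshall [9] and Nie [10]. The use of polynomial inequalities to bound the order from below goes back to Stengle [14].

### 1.1 Outline of the paper

Section 2 collects facts on pivoting and on the relaxations. In Sect. 3 we prove (2) and discuss denominators. Finite convergence is the subject of Sect. 4, and the two complexity results are proved in Sect. 5. We close with examples in Sect. 6.

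### 1.2 Notation

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, $e$ for the all-ones vector, $e_i$ for the unit vectors, and $\circ$ for the componentwise product. Thus $w(x)=x\circ Mx$, and $w^+$ is its positive part. The cyclic shift matrix $\Pi$ is defined by $(\Pi x)_i=x_{i+1}$.

It is convenient to work with $\tau=1+4\kappa$, and likewise with $\hat\tau$, $\tau^{(t)}$ and $\tau^{(\infty)}:=\lim_t\tau^{(t)}$. The left hand side of (1) is denoted by $p_\tau$. We put
$$q_u(x):=u^Tw(x),\qquad \varphi_\tau(x):=\max_{u\in[1,\tau]^n}q_u(x)=p_\tau(x,w^+(x)),$$
$$\mathcal K:=\{(x,\alpha): x\in\mathbb S,\ \alpha\ge w^+(x),\ \|\alpha\|\le\|M\|_2\}.$$
Then $\varphi_\tau\ge0$ if and only if $\tau\ge\hat\tau$. Also, $\|w(x)\|\le\|M\|_2$ on $\mathbb S$.

To exclude trivial cases we assume $M\ne0$ and $n\ge2$. Lemmas 1, 3 and 5 do not need this assumption and may be applied to any submatrix.

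## 2 A review of pivoting and of the relaxations

### 2.1 Principal pivotal transforms

A matrix $M$ is sufficient if $x\circ Mx\le0$ implies $x\circ Mx=0$, and the same holds for $M^T$. It is a $\mathcal P$-matrix if and only if $w(x)$ has a positive entry for every $x\neq0$.

If $M_{\mathcal{RR}}$ is nonsingular, then exchanging $x_i$ and $y_i$ for $i\in\mathcal R$ turns the system $y=Mx$ into a system $y'=M'x'$. The matrix $M'$ is a *principal pivotal transform* (PPT) of $M$, where $\mathcal R=\emptyset$ is allowed. The map $x\mapsto x'$ is a linear bijection, and $x'\circ M'x'=x\circ Mx$. We use the following standard facts; see [2] and [4, Sect. 2].

- A PPT of a PPT of $M$ is a PPT of $M$.
- Pivoting preserves the handicap and the class of $\mathcal P$-matrices. Passing to a principal submatrix does not increase the handicap.
- If $M$ is sufficient and $m_{kk}=0$, then $m_{jk}=0$ if and only if $m_{kj}=0$.

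**Definition 2** A nonempty matrix $C$ is *detached* in $M$ if, up to the order of the indices, $C\oplus(0)$ is a principal submatrix of a PPT of $M$. We put
$$\tau_*(M):=\max\big(\{\hat\tau(M)\}\cup\{\tau^{(1)}(C): C\text{ is detached in }M\}\big).$$

No matrix is detached in a $\mathcal P$-matrix.

### 2.2 Weights and certificates

Our certificates will come from the identity
$$p_\tau=q_u+\sum_i(\tau-u_i)\alpha_i+\sum_i(u_i-1)(\alpha_i-w_i).\tag{3}$$
The first lemma is a quantitative form of [3, Lemma 5].

**Lemma 1** *A certificate of order one for $p_\tau$ exists if and only if $q_u\ge0$ for some $u\in[1,\tau]^n$.*

*Proof* The "if" part is (3). Conversely, let $a,b,c,r$ be constants satisfying (1), and put $d=e+b$. Then $s=f(x)+g(\alpha)$, where
$$f=q_d+r\|x\|^2,\qquad g=\sum_i(\tau-d_i-a_i)\alpha_i+c(\|\alpha\|^2-\|M\|_2^2)-r .$$
Since $s\ge0$ and $f$ is homogeneous, both $f$ and $g$ are nonnegative.

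Let $u_i=\min\{d_i,\tau\}$ and $x\in\mathbb S$. Choose $\alpha_i=|w_i(x)|$ if $d_i>\tau$, and $\alpha_i=0$ otherwise. Then $g(\alpha)\ge0$ gives $\sum_i(d_i-u_i)|w_i(x)|\le-r$. Hence $q_u(x)\ge q_d(x)+r=f(x)\ge0$. □

**Lemma 2** *If $\tau^{(t)}$ is finite, then it is attained.*

*Proof* If $x\in\mathbb S$ and $\max_i|x_i|<1$, then $\|w(x)\|<\|M\|_2$. So the inequalities $\alpha_i\geq0$, $\alpha_i\ge w_i$ and $\|\alpha\|\le\|M\|_2$ hold with a uniform positive margin on a nonempty open subset $\mathcal U$ of $\mathbb S\times\mathbb R^n$. A polynomial that vanishes on $\mathcal U$ is divisible by $1-\|x\|^2$.

Take certificates of order $t$ for a sequence $\tau\downarrow\tau^{(t)}$, and write each SOS with a fixed number of squares. The polynomials being squared are uniformly bounded on $\mathcal U$. After reduction modulo $1-\|x\|^2$, which does not raise degrees, they therefore converge along a subsequence. The limits give a certificate of order $t$ for $\tau^{(t)}$. □

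**Lemma 3** *Let $\tau\ge\hat\tau$ and $\varphi_\tau(z)=0$. Then some $u\in[1,\tau]^n$ satisfies $\nabla q_u(z)=0$, that is,*
$$u_i(Mz)_i+\sum_j u_jz_jm_{ji}=0\qquad(i=1,\dots,n).\tag{4}$$
*Every such $u$ has $u_i=\tau$ if $w_i(z)>0$, and $u_i=1$ if $w_i(z)<0$.*

*Proof* Let $\mathcal F$ be the face of the cube described in the last sentence. Near $z$ we have $\varphi_\tau=\max_{u\in\mathcal F}q_u$. Since $z$ minimizes $\varphi_\tau$, it follows that $\max_{u\in\mathcal F}\nabla q_u(z)^Th\ge0$ for all $h$. By separation, the compact convex set $\{\nabla q_u(z):u\in\mathcal F\}$ contains $0$. Finally, $\nabla q_u(z)=0$ implies $q_u(z)=0=\varphi_\tau(z)$, and so $u\in\mathcal F$. □

## 3 What do the bounds converge to?

### 3.1 A necessary condition

For $u\in[1,\tau]^n$, let
$$\mathcal T(z,u):=\{h:\nabla w_i(z)^Th=0\ \text{ whenever }1<u_i<\tau\}.$$

**Lemma 4** *Suppose that $\tau>1$ and that $p_\tau$ has a certificate. If $z\ne0$ and $\varphi_\tau(z)=0$, then there is a $u\in[1,\tau]^n$ with $\nabla q_u(z)=0$ and $q_u\ge0$ on $\mathcal T(z,u)$.*

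*Proof* Let $\|z\|=1$ and $P=(z,w^+(z))\in\mathcal K$. The vector $w(z)$ is zero or has a negative entry, so $g:=\|M\|_2^2-\|\alpha\|^2$ is positive at $P$. Since $p_\tau(P)=0$, every term on the right of (1) vanishes at $P$. Recall that an SOS that vanishes at $P$ has zero gradient there.

Let $\bar a_i,\bar b_i$ be the values of $a_i,b_i$ at $P$. Differentiating (1) with respect to $\alpha_i$ gives $\bar a_i+\bar b_i=\tau-1$. Thus $u:=e+\bar b$ lies in $[1,\tau]^n$. If $w_i(z)>0$, then $\bar a_i=0$ and $u_i=\tau$. If $w_i(z)<0$, then $\bar b_i=0$ and $u_i=1$. In particular $q_u(z)=0$.

Subtracting (3) from (1), we get for $x\in\mathbb S$
$$q_u=s+cg+\sum_i\big[(a_i-\bar a_i)\alpha_i+(b_i-\bar b_i)(\alpha_i-w_i)\big].\tag{5}$$
The right hand side has zero gradient at $P$, so $\nabla q_u(z)$ is a multiple of $z$. It is zero, because $z^T\nabla q_u(z)=2q_u(z)=0$.

Let $h\in\mathcal T(z,u)$. Consider the curve through $P$ on which $x=(z+\lambda h)/\|z+\lambda h\|$, $\alpha_i=w_i(x)$ if $u_i=\tau$, and $\alpha_i=0$ otherwise. Along it, the $i$th bracket in (5) is as follows.

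- If $u_i=\tau$, it is $a_iw_i$, where $0\le a_i=O(\lambda^2)$ and $w_i\ge-O(|\lambda|)$.
- If $u_i=1$, it is $-b_iw_i$, where $0\le b_i=O(\lambda^2)$ and $w_i\le O(|\lambda|)$.
- Otherwise it is $-(b_i-\bar b_i)w_i$, where $b_i-\bar b_i=O(|\lambda|)$ and $w_i=O(\lambda^2)$.

Hence $\lambda^2q_u(h)/\|z+\lambda h\|^2\ge-O(|\lambda|^3)$, which gives $q_u(h)\ge0$. □

### 3.2 Constructing certificates

We first show that every zero of $w$ can be exposed by pivoting.

**Lemma 5** *Let $M$ be sufficient, $z\neq0$ and $w(z)=0$. After passing to a suitable PPT, the following holds. If $\mathcal B$ is the support of $z$, $\mathcal N$ is the support of $Mz$, and $\mathcal J$ is the set of remaining indices, then*
$$m_{jk}=m_{kj}=0\qquad\text{for all }k\in\mathcal B,\ j\in\mathcal B\cup\mathcal J .$$
*In particular, $M_{\mathcal{JJ}}$ is detached in $M$ if $\mathcal J\neq\emptyset$.*

*Proof* Choose the PPT for which $|\mathcal B|$ is smallest. Note that $\mathcal B\ne\emptyset$, and that $(Mz)_j=0$ for $j\in\mathcal B\cup\mathcal J$. Let $k\in\mathcal B$.

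If $m_{kk}\ne0$, then pivoting on $\{k\}$ replaces $z_k$ by zero, which contradicts minimality. So $m_{kk}=0$. Suppose that one of $m_{jk},m_{kj}$ is nonzero for some $j\in\mathcal B\cup\mathcal J$. Then both are nonzero, and we may pivot on $\{j,k\}$. This replaces $z_j$ and $z_k$ by zeros, which is again a contradiction. □

Call a vector $d\in\mathbb R[x]^n$ *admissible* if $d^Tw$ is an SOS.

**Lemma 6** *If $\tau_*<\infty$, then for every $z\ne0$ there is an admissible $d$ with $d(z)\in[1,\tau_*]^n$.*

*Proof* First let $w(z)\ne0$. Choose $u\in[1,\tau_*]^n$ with $q_u(z)\ge0$, and put $\gamma=q_u(z)/\|z\|^2$. The vector
$$d=\frac{\|w\|^2u+(\gamma\|x\|^2-q_u)\,w}{\|w(z)\|^2}\tag{6}$$
satisfies $d(z)=u$ and $d^Tw=\gamma\|x\|^2\|w\|^2/\|w(z)\|^2$.

Now let $w(z)=0$. The assertion is invariant under pivoting, so we may assume the form given in Lemma 5. For any weights $d_j$ ($j\notin\mathcal N$), define the remaining weights by
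$$d_i:=-\frac1{(Mx)_i}\sum_{j\notin\mathcal N}d_jx_jm_{ji}\qquad(i\in\mathcal N).\tag{7}$$
This choice cancels all terms of $d^Tw$ that contain a factor $x_i$ with $i\in\mathcal N$. By Lemma 5, what remains is
$$d^Tw=\sum_{j\in\mathcal J}d_jx_j(M_{\mathcal{JJ}}x_{\mathcal J})_j.\tag{8}$$

By Lemma 3, some $u\in[1,\tau_*]^n$ satisfies (4). The entries $u_j$ with $j\in\mathcal J$ do not occur in (4). By Lemma 1, applied to the detached matrix $M_{\mathcal{JJ}}$, we can choose them in $[1,\tau_*]$ so that (8) is a nonnegative quadratic form when $d_j=u_j$ for $j\notin\mathcal N$. Then (4) and (7) give $d(z)=u$. Multiplying $d$ by $\prod_{i\in\mathcal N}(Mx)_i^2/(Mz)_i^2$ makes it admissible and leaves $d(z)$ unchanged. □

We can now state the main result.

**Theorem 1** *For every matrix $M$, the following three elements of $[1,\infty]$ are equal:*

1. *the limit $\tau^{(\infty)}(M)$;*
2. *the number $\tau_*(M)$;*
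3. *the infimum $\tau_c(M)$ of all $\tau$ for which there is a continuous map $d:\mathbb S\to[1,\tau]^n$ with $d(x)^Tw(x)\ge0$ on $\mathbb S$.*

*In particular, (2) holds.*

*Proof* Clearly $\tau^{(\infty)}\ge\hat\tau$ and $\tau_c\ge\hat\tau$. Let $C$ be detached in $M$. Undoing the pivot, we find a vector $z\in\mathbb S$ and a linear map $E$ such that, up to the order of the entries,
$$w(z+Eh)=w(Eh)=(h\circ Ch,\,0)\qquad\forall h.\tag{9}$$
Thus $w(z)=0$, and $\nabla w_i(z)^TE=0$ for all $i$.

If $\tau>\tau^{(\infty)}$, then Lemma 4 gives a $u\in[1,\tau]^n$ with $q_u\ge0$ on the range of $E$. By Lemma 1, $\tau\ge\tau^{(1)}(C)$. If $d$ is a map as in item 3, evaluate $d^Tw$ at $(z+\lambda Eh)/\|z+\lambda Eh\|$, divide by $\lambda^2$ and let $\lambda\to0$. This gives the same conclusion with $u=d(z)$. Hence $\tau^{(\infty)}\ge\tau_*$ and $\tau_c\ge\tau_*$.

Conversely, let $\tau_*<\tau<\infty$. Multiply the vectors of Lemma 6 by a constant in $(1,\tau/\tau_*)$. By compactness, we obtain a finite open cover $\{\mathcal U_k\}$ of $\mathbb S$ and admissible vectors $d^k$ that map $\mathcal U_k$ into $(1,\tau)^n$. Let $\{\psi_k\}$ be a continuous partition of unity subordinate to this cover. Then $\sum_k\psi_kd^k$ maps $\mathbb S$ into a compact subset of $(1,\tau)^n$.

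Choose polynomials $f_k$ uniformly close to $\sqrt{\psi_k}$ on $\mathbb S$. Then
$$d:=\sum_kf_k^2\,d^k$$
still maps $\mathbb S$ into $(1,\tau)^n$, and it is admissible. This shows that $\tau_c\le\tau$.

By Putinar's theorem [11], a polynomial that is positive on $\mathbb S$ is an SOS modulo $1-\|x\|^2$. This applies to $\tau-d_i$ and $d_i-1$. So (3), with $d$ in place of $u$, yields a certificate, and $\tau^{(\infty)}\le\tau$. □

**Corollary 1** *Let $M$ be sufficient.*

1. *Some $\kappa^{(t)}(M)$ is finite if and only if every matrix detached in $M$ can be made PSD by a positive row scaling.*
2. *If every detached matrix has size at most two, then $\kappa^{(t)}(M)\to\hat\kappa(M)$. This is always the case for $n\le3$.*

*Proof* The first statement follows from Theorem 1 and Lemma 1. For the second, a detached matrix $C$ of size at most two satisfies $\kappa^{(1)}(C)=\hat\kappa(C)\le\hat\kappa(M)$ by [3, Lemma 6]. □

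### 3.3 Closing the gap with a denominator

By Theorem 1, the only cause of a gap is that polynomial weights are continuous. Bounded rational weights need not be.

**Theorem 2** *For every matrix $M$, the number $\hat\tau(M)$ is the infimum of all $\tau\geq1$ such that $\sigma p_\tau$ has the form of the right hand side of (1), for some SOS $\sigma\in\mathbb R[x]$ that does not vanish identically on $\mathbb S$.*

*Proof* Such an identity gives $\varphi_\tau\ge0$ on a dense subset of $\mathbb S$, and hence $\tau\ge\hat\tau$.

For the converse, call a vector $d$ of rational functions *good* if it is homogeneous of degree zero, is bounded, and satisfies $d^Tw\ge0$ wherever it is defined. We claim that for $\tau>\hat\tau$ there is a good vector with values in $[1,\tau]^n$. We use induction on $n$, the case $n=1$ being trivial.

Fix $\tau'\in(\hat\tau,\tau)$. For each $z\in\mathbb S$ we construct a good vector all of whose limit values at $z$ lie in $[1,\tau']^n$. If $w(z)\ne0$, take (6) with $u\in[1,\tau']^n$ and divide it by $\|x\|^4$.

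If $w(z)=0$, pass to the form of Lemma 5, and let $u\in[1,\tau']^n$ satisfy (4). Put $d_{\mathcal B}=u_{\mathcal B}$. Let $d_{\mathcal J}(x_{\mathcal J})$ be the vector that the induction hypothesis provides for $M_{\mathcal{JJ}}$ and $\tau'$. Define $d_{\mathcal N}$ by (7). Then $d^Tw\ge0$ by (8). Since $d_{\mathcal J}$ is bounded and $z_{\mathcal J}=0$, we have $d_{\mathcal N}\to u_{\mathcal N}$ as $x\to z$. Multiplying $d$ by $\prod_{i\in\mathcal N}\big((Mx)_i^2/\|x\|^2\big)$, normalized to be $1$ at $z$, makes it bounded.

Now scale and patch these vectors as in the proof of Theorem 1. They are even functions, so the $\psi_k$ and $f_k$ may be chosen even. Each $f_k$ then agrees on $\mathbb S$ with a rational function that is homogeneous of degree zero. The approximation step remains valid because the vectors are bounded. This proves the claim.

The homogeneous rational functions $\tau-d_i$, $d_i-1$ and $d^Tw$ are nonnegative. By Artin's theorem [1], there is a nonzero form $f$ such that each of them becomes an SOS polynomial when multiplied by $f^2$. Multiply (3), with $u=d$, by $\sigma=f^2$. □

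*Remark 1* For fixed $\tau$ and fixed degrees, the search for this identity is an SDP feasibility problem, once the mean of $\sigma$ on $\mathbb S$ is normalized to one. Bisection on $\tau$ then gives upper bounds that converge to the handicap of any sufficient matrix as the degrees grow.

## 4 Finite convergence for $\mathcal P$-matrices

Let $M$ be a $\mathcal P$-matrix that is not PSD, and let $\tau=\hat\tau>1$. Since $\sum_iw_i^+$ is positive on the compact set $\mathbb S$, the function $\varphi_\tau$ has zeros on $\mathbb S$. We call them *extremal*. The minimizers of $p_\tau$ on $\mathcal K$ are the points $(z,w^+(z))$ with $z$ extremal.

For an extremal $z$, let $\mathcal Z=\{i:w_i(z)=0\}$. We call $z$ *regular* if

- (a) the gradients $\nabla w_i(z)$, $i\in\mathcal Z$, are linearly independent;
- (b) the vector $u$ of Lemma 3 satisfies $1<u_i<\tau$ for $i\in\mathcal Z$;
- (c) $q_u(h)>0$ for all $h\in\mathcal T(z,u)\setminus\mathbb Rz$.

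**Lemma 7** *If every extremal vector is regular, then $p_{\hat\tau}$ has a certificate.*

*Proof* We use [9, Theorem 9.5.3] together with [10, Theorem 3.1]. Our constraints generate an Archimedean quadratic module, and $1-\|x\|^2$ generates the vanishing ideal of $\mathbb S\times\mathbb R^n$. In this situation the two theorems give a certificate if three conditions hold at every minimizer: the gradients of the active constraints are independent, the active inequalities have positive multipliers, and the Hessian of the Lagrangian is positive definite on the common kernel of these gradients.

The bound on $\|\alpha\|$ is inactive, as in Lemma 4. Of the constraints $\alpha_i\ge0$ and $\alpha_i\ge w_i$, both are active if $i\in\mathcal Z$, and exactly one is active otherwise. Independence therefore follows from (a), because $z^T\nabla w_i(z)=0$ for $i\in\mathcal Z$.

By (3), the multipliers are $\tau-u_i$ and $u_i-1$, and the Lagrangian is $q_u$. So (b) gives the second condition. A vector in the common kernel is determined by its $x$-part, which lies in $\mathcal T(z,u)\cap z^\perp$. So (c) gives the third. □

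**Theorem 3** *One has $\kappa^{(t)}(M)=\hat\kappa(M)$ for all large $t$ if $M$ is a $\mathcal P$-matrix with $n\le3$. For each $n$, the same holds for all $n\times n$ $\mathcal P$-matrices outside a set of Lebesgue measure zero.*

*Proof* By [3], we may assume that $n\ge3$ and that $M$ is not PSD. Let $z$ be extremal, let $u$ be as in Lemma 3, and let $\mathcal S$ be the complement of $\mathcal Z$. Since $w(z)$ has entries of both signs, $|\mathcal S|\ge2$.

Regularity and $\tau^{(1)}$ are invariant under pivoting, so we may assume $z_{\mathcal Z}=0$. Then $\nabla w_i(z)=(Mz)_ie_i$ for $i\in\mathcal Z$. On the subspace $x_{\mathcal Z}=0$ we have $\varphi_\tau=q_u$ near $z$. Hence the matrix
$$H=\operatorname{diag}(u_{\mathcal S})M_{\mathcal{SS}}+M_{\mathcal{SS}}^T\operatorname{diag}(u_{\mathcal S})$$
is PSD, and $Hz_{\mathcal S}=0$. It follows that $z$ is regular provided that
$$\ker H=\mathbb Rz_{\mathcal S},\qquad (Mz)_i\ne0\ \text{ and }\ u_i\notin\{1,\tau\}\quad(i\in\mathcal Z).\tag{10}$$

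To prove the second statement, fix $\mathcal S$, a number $\tau>1$ and a vector $u_{\mathcal S}\in\{1,\tau\}^{\mathcal S}$. The linear map $M\mapsto H$ is onto the symmetric matrices. So the matrices $M$ with $\dim\ker H\ge2$ form a set of codimension three, and those with $\dim\ker H=1$ form a set of codimension one. In the latter case $M_{\mathcal{SS}}$ determines $z_{\mathcal S}$ up to a factor. By (4), a failure of (10) then imposes a nontrivial linear equation on $M_{i\mathcal S}$ and $M_{\mathcal Si}$ for some $i\notin\mathcal S$.

Thus (10) fails on a set of codimension at least two. Letting $\tau$ vary gives a semialgebraic set of positive codimension. There are finitely many choices of the pivot, of $\mathcal S$ and of the pattern of $u_{\mathcal S}$, and each pivot is a diffeomorphism of the set of $\mathcal P$-matrices. Lemma 7 therefore applies outside a null set.

Now let $n=3$, so that $|\mathcal Z|\le1$. We show that $z$ is regular or $\tau^{(1)}=\hat\tau$. If $\mathcal Z=\emptyset$, then $q_u\ge0$ and Lemma 1 applies. Let $\mathcal Z=\{3\}$, and let $q'$ and $q''$ be the forms obtained from $q_u$ by setting $u_3=1$ and $u_3=\tau$. Near $z$ we have $\varphi_\tau=\max\{q',q''\}$.

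- Suppose that $(Mz)_3=0$. Then both forms have zero gradient at $z$, so $\max\{q',q''\}\ge0$ everywhere. By Yuan's lemma [16], two quadratic forms with this property have a nonnegative convex combination. Hence $\tau^{(1)}=\hat\tau$.
- Suppose that $(Mz)_3\ne0$ and $u_3\in\{1,\tau\}$. Then $\varphi_\tau(z+\lambda h)=\lambda^2q_u(h)$ for each $h$ in an open half-space and all small $\lambda>0$. So $q_u\ge0$, and again $\tau^{(1)}=\hat\tau$.
- Otherwise (10) holds, because $H$ is a $2\times2$ matrix with positive diagonal.

Lemma 7 completes the proof. □

## 5 Two complexity results

Both results use the $\mathcal P$-matrix
$$C_0=I+3\Pi=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},$$
which is a variant of an example in [3, Sect. 6.1].

**Lemma 8** *One has $\kappa^{(1)}(C_0)=\infty$ and $\hat\kappa(C_0)=5/16$.*

*Proof* We have $w(1,-1,0)=(-2,1,0)$. The values of $w$ at the three cyclic shifts of this vector add up to $-e$. So no $q_u$ with $u>0$ is nonnegative, and $\kappa^{(1)}=\infty$.

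As in the proof of Theorem 3, an extremal $z$ must therefore have some $w_i(z)=0$. By symmetry we may take $i=3$. Then $z_3=0$ or $z_3=-3z_1$, and $\hat\tau(C_0)$ is the larger of the values of $\hat\tau$ for
$$\begin{pmatrix}1&3\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&3\\-9&1\end{pmatrix}.$$
The row weights $(1,9/4)$ and $(9/4,1)$, respectively, make these matrices PSD. Since $w(3,-2,0)=(-9,4,0)$, we conclude that $\hat\tau=9/4$. □

Note that the handicap of a direct sum is the largest handicap of a summand.

### 5.1 Deciding convergence

**Theorem 4** *Given a rational matrix that is promised to have handicap $5/16$, it is NP-hard to distinguish the case $\kappa^{(t)}\to5/16$ from the case that $\kappa^{(t)}=\infty$ for all $t$.*

*Proof* We reduce from the partition problem [5]: given a nonzero $v\in\mathbb Z^m$, is $v^T\xi=0$ for some $\xi\in\{\pm1\}^m$? By appending a zero entry, we may assume that $m$ is odd.

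Let $U=\Pi(I-vv^T/v^Tv)$. Then $\|U\xi\|\le\|\xi\|$, with equality exactly when $v^T\xi=0$. So $U\xi=-\xi$ implies $\Pi\xi=-\xi$, and hence $\xi=0$. We may therefore form the Cayley transform $A=(I-U)(I+U)^{-1}$, a device used for $\mathcal P$-matrices by Rump [12]. For $x=(I+U)\xi$ we have
$$x\circ Ax=\xi\circ\xi-U\xi\circ U\xi .$$
Hence $A$ is PSD, and $M=C_0\oplus A$ has handicap $5/16$. Moreover, $x\circ Ax=0$ if and only if $v^T\xi=0$ and all $|\xi_i|$ are equal.

If there is no partition, then for $x\ne0$ the vector $x\circ Ax$ is nonzero and has a nonnegative sum. So $M$ is a $\mathcal P$-matrix, and $\kappa^{(t)}\to5/16$.

If there is a partition, take a unit vector $x$ with $x\circ Ax=0$. Then (9) holds with $C=C_0$, $z=(0,x)$ and $Eh=(h,0)$. The argument following (9) gives $\tau^{(\infty)}\ge\tau^{(1)}(C_0)=\infty$. □

### 5.2 How large must the order be in terms of $L(M)$?

**Theorem 5** *For an integer $N\ge1$, the $4\times4$ $\mathcal P$-matrix $(NC_0)\oplus(1)$ has handicap $5/16$, and for all $t\geq1$ it satisfies*
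$$1+4\kappa^{(t)}\ge\frac{\sqrt N}{72\,t^2}.$$

*Proof* Multiplying $M$ and $\alpha$ by the same positive number preserves certificates. So we may take $M=C_0\oplus(\varepsilon)$ with $\varepsilon=1/N$, and then $\|M\|_2=4$.

In a certificate of order $t$ for $p_\tau$, substitute $\alpha_4=\varepsilon x_4^2$. From now on $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, and $i$ runs from 1 to 3. For $x\in\mathbb S$ we obtain
$$p:=\sum_i\big(w_i+(\tau-1)\alpha_i\big)+\tau\varepsilon x_4^2=F+\sum_i\big(a_i\alpha_i+b_i(\alpha_i-w_i)\big).\tag{11}$$
Here $F=\sum_lf_l^2+g\sum_lr_l^2$, where $g=16-\varepsilon^2x_4^4-\|\alpha\|^2$, $\sum_lf_l^2=s+\varepsilon x_4^2a_4$ and $\sum_lr_l^2=c$. At $P=(e_4,0)$ we have $F(P)=\tau\varepsilon$ and $g(P)\ge15$. Put
$$G=\sum_lf_l(P)f_l+g\sum_lr_l(P)r_l,\qquad F_0=\sum_lf_l(P)^2+g\sum_lr_l(P)^2 .$$
Then $F-2G+F_0$ vanishes at $P$ and is nonnegative near $P$.

Let $h^1,h^2,h^3$ be the cyclic shifts of $(1,-1,0)/\sqrt2$, numbered so that $(h^k\circ C_0h^k)^+=e_k/2$. Put $x^k(\theta)=(h^k\sin\theta,\cos\theta)$, and define
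$$\Delta f:=\frac12\sum_{k=1}^3\frac{d^2}{d\theta^2}f\big(x^k(\theta),0\big)\Big|_{\theta=0}.$$
We have $\Delta w_i=-1/2$, $\Delta(x_4^2)=-3$ and $\Delta g=6\varepsilon^2$. Hence $\Delta F_0\le6\varepsilon^2\cdot\tau\varepsilon/15\le3\tau\varepsilon$. Applied to the last sum in (11), $\Delta$ gives $\sum_ib_i(P)/2\ge0$. Therefore
$$-\tfrac32-3\tau\varepsilon=\Delta p\ge\Delta F\ge2\Delta G-3\tau\varepsilon,$$
so that $|\Delta G|\ge3/4$.

To bound $\Delta G$ from above, consider the curves $\gamma_k(\theta)=(x^k(\theta),\frac12e_k\sin^2\theta)$ and the segments $(e_4,\lambda e_k)$, $0\le\lambda\le2$. They correspond to points of $\mathcal K$. On them we have $F\le p\le3\tau$ and $F_0\le\frac{16}{15}\tau\varepsilon$. By the Cauchy–Schwarz inequality,
$$|G|\le\sqrt{FF_0}\le\Gamma:=\tfrac95\tau\sqrt\varepsilon .$$

As a polynomial in $x,\alpha$ and $\alpha_4$, $G$ has degree at most $t+1\le2t$. So $G(\gamma_k(\theta))$ is a trigonometric polynomial of degree at most $4t$. By Bernstein's inequality, its second derivative is at most $16t^2\Gamma$ in absolute value. Markov's inequality on the segments gives $|\partial G/\partial\alpha_k(P)|\le4t^2\Gamma$. By the chain rule,
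$$|\Delta G|=\frac12\left|\sum_{k=1}^3\Big(\frac{d^2}{d\theta^2}G(\gamma_k(\theta))\Big|_{\theta=0}-\frac{\partial G}{\partial\alpha_k}(P)\Big)\right|\le30t^2\Gamma=54\,t^2\tau\sqrt\varepsilon .$$
Comparing the two estimates gives $\tau\ge1/(72t^2\sqrt\varepsilon)$. □

These matrices have bit size $L=\Theta(\log N)$. Any bound on the handicap that is polynomial in $L$ therefore requires order $t=2^{\Omega(L)}$.

## 6 Examples

In this section we show that the size restrictions in Corollary 1 and Theorem 3 are sharp.

**Example 1 (no certificate of any order).** The matrix $M_1=C_0\oplus(0)$ has handicap $5/16$. By Theorem 1, $\kappa^{(t)}(M_1)=\infty$ for all $t$.

This does not depend on having a zero row. The matrix $C_0$ is also detached in the irreducible nonsingular matrix
$$M_2=\begin{pmatrix}1&3&0&1&0\\0&1&3&0&0\\3&0&1&0&0\\-1&0&0&1&1\\0&0&0&-1&0\end{pmatrix}.$$
Its leading $4\times4$ block $A$ is a $\mathcal P$-matrix. If $w(x)\le0$, then $x_4x_5\ge0$, so $\bar x=(x_1,\dots,x_4)$ satisfies $\bar x\circ A\bar x\le0$. Hence $\bar x=0$ and $w(x)=0$. The transpose is treated in the same way, so $M_2$ is sufficient.

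**Example 2 (a finite limit above the handicap).** For $0\le\lambda\le2$, consider the $4\times4$ matrices
$$B_\lambda=\begin{pmatrix}I+\lambda\Pi&0\\e_1^T&1\end{pmatrix}.$$
They form a compact set of $\mathcal P$-matrices, so their handicaps are bounded. For $\lambda<2$ the block $I+\lambda\Pi$ is positive definite. A small weight on the last row then shows that $\kappa^{(1)}(B_\lambda)<\infty$.

For $\lambda=2$, let $h=(1,-1,0,0)$. The values of $w$ at the three vectors obtained by shifting the first three entries of $h$ add up to zero. So $q_u\ge0$ would force $q_u(h)=0$ and $\nabla q_u(h)=0$. But $\partial q_u/\partial x_4(h)=u_4\neq0$, and thus $\kappa^{(1)}(B_2)=\infty$.

By Lemma 1 and compactness, $\kappa^{(1)}(B_\lambda)\to\infty$ as $\lambda\uparrow2$. For $M_3=B_\lambda\oplus(0)$, Theorem 1 and Lemma 1 give $\kappa^{(t)}(M_3)=\kappa^{(1)}(B_\lambda)$ for every $t$.

**Example 3 (convergence that is not finite).** Let
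$$M_4=\begin{pmatrix}1&0&3&1\\-4&1&0&0\\-12&0&1&3\\-4&0&0&1\end{pmatrix},\qquad M_5=\begin{pmatrix}0&3&1\\-12&1&3\\-4&0&1\end{pmatrix}.$$
Every principal minor of $M_4$ is $1$, $5$ or $37$. For $M_4$ and $u=(4,1,1,1)$ we have
$$q_u=(2x_1-x_2)^2+x_3^2+3x_3x_4+x_4^2,\qquad\varphi_4\ge q_u+3(w_3^++w_4^+).$$
If $q_u(x)<0$, we may scale $x$ so that $x_3=1$ and $x_4=-\lambda$ with $0<\lambda<3$. Then $\lambda w_3+3w_4=\lambda$, and so
$$\varphi_4(x)\ge1-3\lambda+\lambda^2+\lambda=(1-\lambda)^2\ge0 .$$
For $z=(1,2,0,0)$ we have $w(z)=(1,-4,0,0)$. Hence $\hat\tau(M_4)=4$.

The only solution of (4) in $[1,4]^4$ is the vector $u$ above. For this vector $\mathcal T(z,u)=\mathbb R^4$, while $q_u(0,0,1,-1)=-1$. By Lemmas 4 and 2, $\kappa^{(t)}(M_4)>3/4$ for all $t$.

For $M_5$ and $u=(4,1,1)$ we have $q_u=x_2^2+3x_2x_3+x_3^2$, and the same estimate gives $\varphi_4\ge0$. At $z=e_1$ we have $w(z)=0$, and (4) reads $u_1=4u_2=4u_3$. So $\hat\tau(M_5)=4$ by Lemma 3. As before, $\kappa^{(t)}(M_5)>3/4$ for all $t$.

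**Table 1** The behaviour of the hierarchy on the examples

| Matrix | $n$ | Class | $\hat\kappa$ | $\lim_t\kappa^{(t)}$ |
|---|---|---|---|---|
| $M_1$ | 4 | sufficient | $5/16$ | $\infty$ |
| $M_2$ | 5 | sufficient, irreducible | finite | $\infty$ |
| $M_3$, $\lambda\uparrow2$ | 5 | sufficient | bounded | finite, unbounded |
| $M_4$ | 4 | $\mathcal P$ | $3/4$ | $3/4$, never attained |
| $M_5$ | 3 | sufficient | $3/4$ | $3/4$, never attained |

In conclusion, the detached submatrices account for the whole gap between the limit of the hierarchy and the handicap. For finite convergence, Lemma 4 gives a necessary condition and Lemma 7 a sufficient one for $\mathcal P$-matrices, but an exact characterization remains open.

## References

1. Artin, E.: Über die Zerlegung definiter Funktionen in Quadrate. Abh. Math. Sem. Univ. Hamburg **5**, 100–115 (1927)
2. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
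3. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
4. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
5. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
6. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
7. Laurent, M., Vargas, L.F.: Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876 (2021)
8. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
9. Marshall, M.: Positive Polynomials and Sums of Squares. American Mathematical Society, Providence (2008)
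10. Nie, J.: Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. **146**, 97–121 (2014)
11. Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. **42**, 969–984 (1993)
12. Rump, S.M.: On P-matrices. Linear Algebra Appl. **363**, 237–250 (2003)
13. Scheiderer, C.: Sums of squares on real algebraic surfaces. Manuscripta Math. **119**, 395–410 (2006)
14. Stengle, G.: Complexity estimates for the Schmüdgen Positivstellensatz. J. Complexity **12**, 167–174 (1996)
15. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
16. Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63 (1990)
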